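\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ned}{n_{\mathrm{edit}}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{subthm}{Theorem}
\renewcommand{\thesubthm}{1\alph{subthm}}

\begin{document}

\title{Summability of Correlations Governs Two-Sample Change Detection in Zero-Field Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given samples from two unknown zero-field Ising models on $p$ nodes, we wish to decide whether the models are identical or their networks differ in at least $s\le p/4$ edges. The couplings have magnitudes in a fixed interval $[\alpha,\beta]$, and the networks lie in a graph class closed under subgraphs and disjoint unions. We show that the cost of this task is governed by one quantity: the least power $\kappa(p)$ at which the correlations of the ferromagnet with coupling $\beta$ are summable on the $p$-node graphs of the class. For every such class, a linear number of changed edges can be detected from a number of samples independent of $p$ if and only if $\kappa$ is bounded. Learning a network, by contrast, always takes $\Omega(\log p)$ samples.

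If degrees are bounded and the edges common to the two networks keep their weights, the sample complexity lies between constant multiples of $\kappa(p^{1/3})+\log(p/s)$ and $\kappa(p)+\log(p/s)$. The upper bound is attained by one polynomial-time test that does not know the class. In this setting, on graphs of maximum degree $d\ge3$, the sample complexity is $\Theta(\log(p/s))$ when $(d-1)\tanh\beta\le1$ and $\Theta(\log p)$ otherwise. On subgraphs of $\Z^D$, $D\ge2$, the same transition occurs at the critical temperature. A minor-closed class with a degree bound $d\ge4$ is easy at all temperatures exactly when it omits some planar graph.
\end{abstract}

\section{Introduction}

An Ising model describes $p$ binary variables through a weighted graph of pairwise interactions, called its network. When the degrees are bounded and the weights are bounded away from $0$ and $\infty$, recovering the network takes $\Theta(\log p)$ independent samples \cite{SW12,Bre15}. This is the \emph{structure learning} problem. An experimenter who observes a system under two conditions often needs only to know whether the network has changed. This \emph{change detection} problem can be solved by learning both networks, and the question is whether it can be solved with less data.

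Gangrade, Nazer and Saligrama \cite{GNS17} showed that, in the worst case, detecting the change of a single edge already takes $\Omega(\log p)$ samples. They ended by asking which graph classes make change detection as hard as structure learning, which make it easy, what structural feature separates the two, and how the size of the change enters.

We answer these questions as regards the dependence on $p$ and on the number $s$ of changed edges. We work with zero-field models, fixed bounds $\alpha\le\beta$ on the magnitudes of the weights, and the null hypothesis that the two models are identical. The graph class may be any class closed under subgraphs and disjoint unions.

The separating feature is long-range order. Give every edge of a graph the weight $\beta$, and let $\rho_{ij}$ be the resulting correlations. Changes of linearly many edges can be detected from $O(1)$ samples exactly when, for some fixed $k$, the sum $\sum_{i,j}\rho_{ij}^k$ is at most linear in the number of nodes throughout the class. On the other hand, if the class has graphs of every size with average correlation bounded below, then even these changes cost $\Omega(\log p)$ samples. The obstruction is a part of the network that does not change and is not connected to the part that does. Its fluctuations hide the change from anyone who cannot tell which nodes belong to it.

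For bounded degrees, and changes that insert and delete edges while leaving the other weights alone, we obtain bounds for every $s\le p/4$. For the class $\G_{p,d}$ of graphs with degree at most $d$ studied in \cite{GNS17}, they match up to constants at every temperature. They exhibit an information-theoretic phase transition at the tree uniqueness threshold, with the critical point on the easy side.

\subsection{Comparison to Prior Work}

The lower bounds of \cite{GNS17} were extended to changes of $s$ edges in \cite{GNS18,GNS20}. The closest work to ours is \cite{GNS20}, which studies the goodness-of-fit problem, where one of the two models is known. For fixed $\alpha,\beta,d$, its lower bound is of order $\log(1+p/s^2)$, which does not grow with $p$ once $s\ge\sqrt p$. That paper also separates testing from learning for large changes to a known tree, and for large deletions from a known forest or a known high-temperature ferromagnet. These tests use the known network. In our problem neither network is known, and in the easy regime with $s=p^{1-o(1)}$ there are too few samples to learn either. Testing against a known Ising model in symmetrised KL divergence is studied in \cite{DDK19}.

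Our statistic is a paired version of the U-statistics used to compare covariance matrices. Those of order two are studied in \cite{LC12,CM13}, and those of any fixed order by He, Xu, Wu and Pan \cite{HXWP21}, who prove limit theorems under weak dependence. We take the order proportional to the sample size, and give a finite-sample analysis valid at all temperatures. Our lower bound reduces the data to a histogram and applies a central limit theorem in transportation distance. This strategy comes from Valiant and Valiant \cite{VV11}, and the limit theorem we use is Zhai's \cite{Zha18}. Our correlation estimate at the uniqueness threshold adapts arguments of Carlson, Davies, Kolla and Perkins \cite{CDKP21} and of Pei \cite{Pei26}.

Phase transitions are known to affect particular structure learning algorithms \cite{BM09}, and the detection of external fields on a known network \cite{MMY18}. They do not affect the order $\log p$ of the minimax cost of structure learning.

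\medskip
\noindent\emph{Organisation:} The problem and the index $\kappa$ are defined in \S\ref{sec:def}. The results appear in \S\ref{sec:results} and are proved in \S\ref{sec:proofs}. What remains open is listed in \S\ref{sec:disc}.

\medskip
\noindent\emph{Notation:} We write $[1:p]=\{1,\dots,p\}$. The $t$th samples of the two datasets are $X^{(t)}$ and $\widetilde X^{(t)}$. For a vector or array, $\|\cdot\|_k$ is the entrywise $\ell_k$ norm. Logarithms are natural unless a base is shown.

\section{Definitions and Problem Statement}\label{sec:def}

\subsection{Ising Models and Graph Classes}

The zero-field Ising model with parameter $\theta$ is the law
\[
P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{\pm1\}^p .
\]
Its network $G(P_\theta)$ has the edges $\{i,j\}$ with $\theta_{ij}\ne0$.

A class $\G$ of finite graphs is \emph{admissible} if it contains a graph with an edge and is closed under isomorphism, subgraphs and disjoint unions. In particular, membership of $\G$ says nothing about which label sits at which node. For $0<\alpha\le\beta$, let $\mathcal I_p(\G;\alpha,\beta)$ be the set of models on $[1:p]$ whose network lies in $\G$ and whose non-zero weights satisfy $\alpha\le|\theta_{ij}|\le\beta$. The weights may have either sign.

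\subsection{The Change Detection Problem}

A pair $(P_1,P_2)$ of models in $\mathcal I_p(\G;\alpha,\beta)$ is an \emph{$s$-change} if their edge sets have a symmetric difference of size at least $s$. It is an \emph{$s$-edit} if, in addition, every edge common to both networks has the same weight in both. All the Ising ensembles of \cite{GNS17} consist of edits, and every change between ferromagnets with a common uniform weight is an edit.

A detector $\phi$ maps $n_1$ samples of $P_1$ and $n_2$ samples of $P_2$, all independent, to $\{0,1\}$. The minimax risk is
\[
R_{\mathrm{all}}(n_1,n_2)=\inf_\phi\Big[\sup_{P_1=P_2}\P\{\phi=1\}+\sup_{s\text{-changes}}\P\{\phi=0\}\Big],
\]
and $R_{\mathrm{edit}}$ is defined in the same way with $s$-edits. Let $\nall(p,s)$ and $\ned(p,s)$ be the least $n\ge1$ for which the respective risk with $n_1=n_2=n$ is at most $1/2$. Then $\ned\le\nall$.

Structure learning over an admissible class takes $\Omega(\log p)$ samples, because the class contains all one-edge graphs \cite{SW12,GNS17}. If degrees are bounded, then $O(\log p)$ samples suffice for it \cite{Bre15}, and hence $\nall(p,s)=O(\log p)$.

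\subsection{The Summability Index}

For a graph $G$ on $m$ nodes, let $\rho^G_{ij}=\E[X_iX_j]$ under the model with weight $+\beta$ on every edge of $G$. Define
\[
\chi_k(G)=\frac1m\sum_{i,j=1}^m(\rho^G_{ij})^k,\qquad
\kappa(G)=\min\{k\in\{1,2,\dots\}:\chi_k(G)\le2\}.
\]
The diagonal contributes $1$ to $\chi_k$, and $\chi_1$ is the usual susceptibility. The \emph{summability index} of $\G$ at $\beta$ is
\[
\kappa(p)=\max\{\kappa(G):G\in\G\text{ has at most }p\text{ nodes}\}.
\]
We call $\G$ \emph{disordered} at $\beta$ if $\kappa(p)$ is bounded, and \emph{ordered} at $\beta$ if $\kappa(p)=\Omega(\log p)$.

\section{Theorem Statements and Nature of Results}\label{sec:results}

\subsection{General Graph Classes}

In the two parts of Theorem 1, $\G$ is an admissible class with all degrees at most $d$, and $1\le s\le p/4$. The constants do not depend on $\G$, and are continuous in $\alpha$ and $\beta$.

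\begin{subthm}\label{thm:lower}
There is a constant $c=c(\beta,d)>0$ such that
\[
\nall(p,s)\ge\ned(p,s)\ge c\Big(\kappa(p^{1/3})+\log\frac ps\Big).
\]
The bound holds even if all edge weights are known to equal $\beta$.
\end{subthm}

\begin{subthm}\label{thm:upper}
There is a constant $C=C(\alpha,\beta,d)$ such that
\[
\ned(p,s)\le C\Big(\kappa(p)+\log\frac ps\Big),\qquad
\nall(p,s)\le C\Big(\frac ps\Big)^2\Big(\kappa(p)+\log\frac ps\Big).
\]
The detector uses $O(p^2n)$ arithmetic operations and does not depend on $\G$. For edits it does not depend on $s$ either.
\end{subthm}
\setcounter{theorem}{1}

For changes of linear size, these bounds give a characterisation that needs neither a degree bound nor the restriction to edits.

\begin{theorem}\label{thm:dich}
Fix an admissible class $\G$, weights $0<\alpha\le\beta$ and $\varepsilon\in(0,1/4]$. The following are equivalent.
\begin{enumerate}
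\item[(i)] $\nall(p,\lfloor\varepsilon p\rfloor)$ stays bounded as $p\to\infty$.
\item[(ii)] $\G$ is disordered at $\beta$.
\item[(iii)] $\sup_{G\in\G}\chi_k(G)<\infty$ for some $k$.
\end{enumerate}
Moreover, $\nall(p,\lfloor\varepsilon p\rfloor)=o(\log p)$ if and only if $\kappa(p)=o(\log p)$.
\end{theorem}

\noindent\emph{Proof sketch:} If the nodes are labelled at random, all the information in the data is carried by the sums
\[
W_S=\sum_{i=1}^p\prod_{t\in S}X_i^{(t)},
\]
where $S$ ranges over sets of samples. When the samples are few and the network has many components, these sums are nearly independent Gaussians, and $W_S$ has variance $p\chi_{|S|}$. Adding $s$ disjoint edges alters each variance by at most $2s$. We fill a constant fraction of the nodes with unchanged copies of a graph for which $\chi_n$ is large. The alteration is then negligible in every $W_S$ that it affects.

The same computation suggests a test, since products over more than $\kappa$ samples escape this masking. We estimate without bias the sum of the $K$th powers of the differences between the correlations of the two models, for an even $K$ proportional to $n$.

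\subsubsection{Remarks, and comparison with structure learning}

Let the degrees be bounded, so that structure learning costs $\Theta(\log p)$.
\begin{enumerate}
\item In a disordered class, $\ned(p,s)=\Theta(\log(p/s))$. Detecting edits is cheaper in order than learning exactly when $s=p^{1-o(1)}$.
\item In an ordered class, $\ned$ and $\nall$ are $\Theta(\log p)$ for every $s\le p/4$. Learning both networks is then optimal up to a constant factor.
\item The two bounds on $\ned$ match whenever $\kappa(p)=O(\kappa(p^{1/3}))$. This holds in both of the cases above, and also in the intermediate regime of Theorem~\ref{thm:degree}.
\end{enumerate}

\subsection{Particular Graph Classes}

\begin{theorem}\label{thm:degree}
Let $\G$ consist of all graphs with degrees at most $d$, where $d\ge3$, and put $\xi=(d-1)\tanh\beta-1$. Then $\G$ is disordered if $\xi\le0$ and ordered if $\xi>0$. Hence, for fixed $\alpha,\beta,d$ and all $1\le s\le p/4$,
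\[
\ned(p,s)=\begin{cases}\Theta(\log(p/s))&\text{if }(d-1)\tanh\beta\le1,\\ \Theta(\log p)&\text{if }(d-1)\tanh\beta>1.\end{cases}
\]
Uniformly over $0<\xi\le1/2$, with constants depending only on $\alpha$ and $d$,
\[
\ned(p,s)=\Theta\Big(\log\frac ps+\frac{\log p}{\log(1/\xi)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:classes}
\begin{enumerate}
\item[(a)] Let $\G$ consist of the graphs isomorphic to finite subgraphs of $\Z^D$, where $D\ge2$, and let $\beta_c(D)$ be the critical inverse temperature of the Ising ferromagnet on $\Z^D$. Then $\G$ is disordered for $\beta\le\beta_c(D)$ and ordered for $\beta>\beta_c(D)$.
\item[(b)] Let $\mathcal M$ be a minor-closed admissible class, and let $\G$ consist of its members with degrees at most $d$, where $d\ge4$. If $\mathcal M$ omits some planar graph, then $\G$ is disordered at every $\beta$. Otherwise $\G$ is ordered for every $\beta>\beta_c(2)$.
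\end{enumerate}
\end{theorem}

Thus, with bounded degrees, changes of linear size in forests, in series-parallel graphs and in graphs of any fixed treewidth can be detected from $O(1)$ samples at every temperature. In planar graphs of degree four at low temperature they take $\Theta(\log p)$ samples.

\section{Proofs}\label{sec:proofs}

\subsection{Correlation Inequalities}

Write $X_A=\prod_{i\in A}X_i$. We use the following classical facts.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite[Ch.~3]{FV17}. With non-negative weights and external fields, $\E X_A\ge0$ and $\E X_AX_B\ge\E X_A\,\E X_B$. Hence $\E X_A$ is non-decreasing in every weight and field.
\item \emph{Comparison.} If $|\theta_{ij}|\le\theta'_{ij}$ for all $i,j$, then $|\E_\theta X_A|\le\E_{\theta'}X_A$. Indeed, $\E_{\theta'}X_A\pm\E_\theta X_A$ is a positive multiple of
\[
\sum_{y\in\{\pm1\}^p}(1\pm y_A)\sum_{x\in\{\pm1\}^p}x_A\exp\Big(\sum_{i<j}(\theta'_{ij}+\theta_{ij}y_iy_j)x_ix_j\Big),
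\]
and each inner sum is non-negative by Griffiths' first inequality.
\item \emph{Lebowitz's inequality} \cite{Leb74}. In a zero-field ferromagnet with correlations $\rho$, $\E X_iX_jX_kX_l\le\rho_{ij}\rho_{kl}+\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}$.
\item \emph{Percolation bounds} \cite[Chs.~1 and 3]{Gri06}. The correlation $\rho^G_{ij}$ is the probability that $i$ and $j$ are connected in the random-cluster model on $G$. If $\P_u$ retains each edge of $G$ independently with probability $u$, then
\begin{equation}\label{eq:perc}
\P_{\tanh\beta}(i\leftrightarrow j)\le\rho^G_{ij}\le\P_{1-e^{-2\beta}}(i\leftrightarrow j).
\end{equation}
\end{itemize}

Suppose that $G$ has degrees at most $d$, and put $b=\log\coth(\beta d)>0$. The conditional mean of a spin given all the others is at most $\tanh(\beta d)$ in magnitude, so $\rho^G_{ij}\le e^{-b}$ for $i\ne j$. Therefore
\begin{equation}\label{eq:decay}
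\chi_{k+l}(G)-1\le e^{-bl}\,(\chi_k(G)-1),\qquad \kappa(p)\le1+\frac{\log p}b .
\end{equation}
It follows that for every $n\ge1$,
\begin{equation}\label{eq:growth}
\chi_n(G)\ge e^{b(\kappa(G)-1-n)}.
\end{equation}
For $n\ge\kappa(G)-1$ this holds because $\chi_n\ge1$. For smaller $n$, combine \eqref{eq:decay} with $\chi_{\kappa(G)-1}(G)>2$.

Finally, let $G$ be any graph on $m$ nodes for which the average of $\rho^G_{ij}$ over all $m^2$ pairs is at least $q\in(0,1)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\chi_k(G)\ge mq^k,\qquad\kappa(G)\ge\frac{\log(m/2)}{\log(1/q)} .
\end{equation}

\subsection{Lower Bounding Technique}

We use the following central limit theorem \cite[Thm.~1.1]{Zha18}. Let $V_1,\dots,V_N$ be i.i.d.\ centred vectors in $\mathbb R^L$ with $\|V_1\|_2\le B$. Then their sum can be coupled with a centred Gaussian vector $Z$ of the same covariance so that
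\begin{equation}\label{eq:zhai}
\Big(\E\Big\|\sum_{l=1}^NV_l-Z\Big\|_2^2\Big)^{1/2}\le5\sqrt L\,B\,(1+\log N).
\end{equation}

\begin{lemma}[Masking]\label{lem:mask}
Let $\G$ be admissible, let $G\in\G$ have $m\le p/4$ nodes, and let $1\le s\le p/4$. Put $n=\min(n_1,n_2)\ge1$ and $A=2^{n_1+n_2}$. Then
\[
R_{\mathrm{edit}}(n_1,n_2)\ge1-\frac{6\cdot2^{n/2}\,s}{p\,\chi_n(G)}-\frac{30A^{3/2}m(1+\log p)}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
\emph{The ensemble.} Assume $n=n_2$. Split the nodes into $N=\lfloor p/(4m)\rfloor$ copies of $G$, $s$ disjoint pairs, and $N_0$ spare nodes. Then $Nm\ge p/8$ and $N_0\ge p/4$. Let $P$ have weight $\beta$ on the edges of the copies of $G$ and no other edges. Obtain $Q$ from $P$ by joining each of the $s$ pairs with an edge of weight $\beta$. Under $H_0$ the models are $(P,P)$, and under $H_1$ they are $(P,Q)$. In each case, one uniformly random permutation of the labels is applied to both models. The risk is at least one minus the total variation distance between the two resulting laws of the data.

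Stack all the samples as the rows of a matrix, and let $J$ be the set of rows that come from the second dataset. Each column takes one of $A$ values. Given the histogram of the columns, the matrix is uniform over the matrices with that histogram, under either hypothesis. It therefore suffices to bound $|\E_0\psi-\E_1\psi|$ for a $[0,1]$-valued function $\psi$ of the histogram.

The histogram is a sum $H^\circ+H$ of independent parts. The part $H^\circ$ comes from the spare nodes, and is multinomial with $N_0$ trials and $A$ equally likely cells. The part $H$ comes from the other nodes. For a histogram $h$ and a non-empty set $S$ of rows, put $\hat h_S=\sum_xh_x\prod_{t\in S}x_t$. If $h$ and $h'$ have the same total, Parseval's identity gives $\|\hat h-\hat h'\|_2=\sqrt A\,\|h-h'\|_2$.

\emph{Smoothing by the spare nodes.} For $h$ with total $p-N_0$, define $g(\hat h)=\E\psi(H^\circ+h)$. Let $\mathbf 1_x$ be the histogram of a single column $x$, and let $M$ be uniform multinomial with $N_0+1$ trials. The law of $H^\circ+\mathbf 1_x$ has density $AM_x/(N_0+1)$ with respect to that of $M$. For $x\ne y$ we have $\E(M_x-M_y)^2=2(N_0+1)/A$, so
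\[
\dtv(H^\circ+\mathbf 1_x,H^\circ+\mathbf 1_y)=\frac{A\,\E|M_x-M_y|}{2(N_0+1)}\le\sqrt{\frac{A}{2(N_0+1)}}\le\sqrt{\frac{2A}p}.
\]
One can turn $h$ into $h'$ by changing $\frac12\|h-h'\|_1\le\frac12\|\hat h-\hat h'\|_2$ columns. Hence $g$ is $\sqrt{A/p}$-Lipschitz. Extend it to a $[0,1]$-valued function on $\mathbb R^{A-1}$ with the same Lipschitz constant.

\emph{Gaussian approximation.} The vector $\hat H$ is a sum of $N$ i.i.d.\ vectors of norm at most $m\sqrt A$, one for each copy of $G$, and of $s$ further i.i.d.\ vectors of norm at most $2\sqrt A$, one for each pair. Their laws are invariant under negating any one row of the data. So they are centred, and coordinates with different indices $S$ are uncorrelated.

Apply \eqref{eq:zhai} to each of the two sums. Under $H_i$, this couples $\hat H$ with a centred Gaussian vector $Z_i$ with independent coordinates, so that $\E\|\hat H-Z_i\|_2\le15Am(1+\log p)$. Thus
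\begin{equation}\label{eq:clt}
|\E_0\psi-\E_1\psi|\le\dtv(Z_0,Z_1)+\frac{30A^{3/2}m(1+\log p)}{\sqrt p}.
\end{equation}

\emph{Comparing the variances.} Since the rows are independent, coordinate $S$ of $Z_0$ has variance $v_S=Nm\,\chi_{|S|}(G)+2s$. The two nodes of a pair are correlated only in the rows of $J$, and only under $H_1$. So coordinate $S$ of $Z_1$ has variance $(1+u_S)v_S$, where $u_S=0$ unless $S\subseteq J$. For $S\subseteq J$ we have $\chi_{|S|}\ge\chi_n$, and so
\[
0\le u_S=\frac{2s\tanh^{|S|}\beta}{v_S}\le\frac{16s}{p\,\chi_n(G)}.
\]
The KL divergence of $Z_1$ from $Z_0$ is $\frac12\sum_S(u_S-\log(1+u_S))\le\frac14\sum_Su_S^2$. By Pinsker's inequality,
\[
\dtv(Z_0,Z_1)\le\frac{\sqrt{32}\cdot2^{n/2}s}{p\,\chi_n(G)}.
\]
Substituting this in \eqref{eq:clt} proves the lemma.
\end{proof}

Suppose that $m\le p^{1/3}$ and $n_1=n_2=n\le\frac1{36}\log_2p$. Then the last term in Lemma~\ref{lem:mask} is at most $30p^{-1/12}(1+\log p)$, which is at most $1/4$ once $p$ exceeds an absolute constant $p_0$. Hence, for $p\ge p_0$ and every $G\in\G$ with at most $p^{1/3}$ nodes, $n=\ned(p,s)$ satisfies
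\begin{equation}\label{eq:either}
n>\frac{\log_2p}{36}\qquad\text{or}\qquad2^{n/2}\ge\frac{p\,\chi_n(G)}{24s}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

By \eqref{eq:decay}, $\kappa(p^{1/3})+\log(p/s)\le(2+1/b)\log p$. This settles the first case of \eqref{eq:either}. Since $n\ge1$, it also settles the case $p<p_0$.

In the second case of \eqref{eq:either}, choose $G$ with $\kappa(G)=\kappa(p^{1/3})$. Taking logarithms and using \eqref{eq:growth} gives
\[
\Big(b+\frac{\log2}2\Big)n+b+\log24\ge b\,\kappa(p^{1/3})+\log\frac ps .
\]
The left side is at most $(2b+4)n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

For a pair of distinct nodes $a=\{i,j\}$, put
\[
Y_a^{(t)}=\tfrac12\big(X_i^{(t)}X_j^{(t)}-\widetilde X_i^{(t)}\widetilde X_j^{(t)}\big)\in\{-1,0,1\},\qquad\mu_a=\E Y_a^{(t)} .
\]
We first show that a large structural change makes many of the $\mu_a$ large. We then construct a detector for that event.

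\subsubsection{Changed edges move correlations}

The conditioning argument below is standard; compare the use of matchings in \cite{SW12}.

\begin{lemma}\label{lem:visible}
Let $\lambda=e^{-4\beta d}/(16d^2)$, and let $(P_1,P_2)$ be an $s$-change with degrees at most $d$. Take $\zeta=s/(dp)$; if the pair is an $s$-edit, one may instead take $\zeta=1$. Then at least $\lambda^2\alpha^2s/2$ pairs $a$ satisfy $|\mu_a|\ge\lambda\alpha\sqrt{\zeta/2}$.
\end{lemma}

\begin{proof}
Let $\Delta=\theta_1-\theta_2$ have support $F$, and let $f(x)=\sum_{i<j}\Delta_{ij}x_ix_j$. Differentiating along $\theta(u)=\theta_2+u\Delta$ gives
\[
2\sum_{a\in F}\Delta_a\mu_a=\E_{P_1}f-\E_{P_2}f=\int_0^1\Var_{\theta(u)}(f)\,du .
\]
The union of the two networks has degrees at most $2d$. Each of its edges touches, or is joined by an edge to, fewer than $8d^2$ others. Greedy colouring therefore splits its edges into $8d^2$ induced matchings. One of these, $F_0$, has $\sum_{a\in F_0}\Delta_a^2\ge\|\Delta\|_2^2/(8d^2)$.

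Condition on all the spins not covered by $F_0$. The pairs in $F_0$ become independent, and $f$ becomes a constant plus a sum over $\{i,j\}\in F_0$ of terms $\Delta_{ij}x_ix_j+c_ix_i+c_jx_j$. Under the uniform law, such a term has variance at least $\Delta_{ij}^2$.

Since $\sum_j|\theta_{ij}(u)|\le\beta d$, each spin takes either value with probability at least $e^{-2\beta d}/2$ given any of the others. So the conditional law of a pair is at least $e^{-4\beta d}$ times the uniform law, and its term has conditional variance at least $e^{-4\beta d}\Delta_{ij}^2$. Hence $\Var_{\theta(u)}(f)\ge2\lambda\|\Delta\|_2^2$.

Let $s'\ge s$ be the number of edges in exactly one network. By Cauchy--Schwarz,
\[
\sum_{a\in F}\mu_a^2\ge\lambda^2\|\Delta\|_2^2\ge\lambda^2\alpha^2s' .
\]
We have $\zeta|F|\le s'$, because $|F|\le dp$ always and $|F|=s'$ for an edit. The pairs in $F$ with $\mu_a^2<\lambda^2\alpha^2\zeta/2$ thus contribute at most $\lambda^2\alpha^2s'/2$ to the sum. Each other pair contributes at most $1$.
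\end{proof}

\subsubsection{The detector}

Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. For even $K\ge2$, define
\[
U_a=\binom nK^{-1}\mathsf e_K\big(Y_a^{(1)},\dots,Y_a^{(n)}\big),\qquad T=\sum_aU_a .
\]
Then $\E T=\sum_a\mu_a^K$. When $K$ is proportional to $n$, $T$ need not concentrate around its mean. We therefore use a second moment only for the pairs with small $\mu_a$. For the others we use the following deterministic bound, which is proved in the appendix.

\begin{lemma}\label{lem:kraw}
Let $K\ge2$ be even, let $n\ge2K$, and let $y\in\{-1,0,1\}^n$ have average $\bar y$. Put $U=\mathsf e_K(y)/\binom nK$. Then $U\ge-(6\sqrt{K/n})^K$. If $|\bar y|\ge2\sqrt{K/n}$, then $U\ge(|\bar y|/2)^K$.
\end{lemma}

\begin{lemma}\label{lem:second}
Suppose that $n\ge K$ and that both networks have $\chi_K\le2$. For every fixed set $B$ of pairs,
\[
\E\Big(\sum_{a\in B}U_a\Big)^2\le\Big(\|\mu_B\|_K^2+\frac{2K}n(2p)^{2/K}\Big)^K .
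\]
\end{lemma}

\begin{proof}
Let $\Gamma_{aa'}=\Cov(Y_a^{(1)},Y_{a'}^{(1)})$. Expanding each $Y_a^{(t)}$ about its mean gives the Hoeffding decomposition
\[
U_a=\sum_{r=0}^K\frac{\binom Kr}{\binom nr}\,\mu_a^{K-r}\,\mathsf e_r\big(Y_a^{(1)}-\mu_a,\dots,Y_a^{(n)}-\mu_a\big).
\]
Centred products over different sets of samples are orthogonal, so
\[
\E U_aU_{a'}=\sum_{r=0}^K\frac{\binom Kr^2}{\binom nr}(\mu_a\mu_{a'})^{K-r}\,\Gamma_{aa'}^r .
\]
Sum over $a,a'\in B$. Using $\binom Kr/\binom nr\le(K/n)^r$ and H\"older's inequality, we get
\[
\E\Big(\sum_{a\in B}U_a\Big)^2\le\sum_{r=0}^K\binom Kr\Big(\frac Kn\Big)^r\|\mu_B\|_K^{2(K-r)}\|\Gamma\|_K^r=\Big(\|\mu_B\|_K^2+\frac Kn\|\Gamma\|_K\Big)^K .
\]

It remains to bound $\|\Gamma\|_K$. Let $P$ be either model, and let $\rho=\rho^{G(P)}$. By comparison and Lebowitz's inequality,
\[
|\Cov_P(X_iX_j,X_kX_l)|\le2\rho_{ij}\rho_{kl}+\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}.
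\]
As an array indexed by $(i,j,k,l)$, each product of two correlations has $\ell_K$ norm $(p\chi_K)^{2/K}\le(2p)^{2/K}$. The array $\Gamma$ is one quarter of the sum of the covariance arrays of the two models. Hence $\|\Gamma\|_K\le2(2p)^{2/K}$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\eta\in(0,1]$ and $\sigma=(\eta/96)^2$. Let $K$ be even, with
\[
2\max\{\kappa(G(P_1)),\kappa(G(P_2))\}\le K\le\sigma^2n,
\]
and put $\tau=2p(\eta/16)^K=2p(6\sqrt\sigma)^K$. If $P_1=P_2$, then $\P\{T>\tau\}\le12^{-K}$. If at least $4p\,2^{-K}$ pairs have $|\mu_a|\ge\eta$, then $\P\{T\le\tau\}\le2\cdot12^{-K}$.
\end{lemma}

\begin{proof}
By comparison, $|\mu_a|\le\frac12(\rho_a^{G(P_1)}+\rho_a^{G(P_2)})$. Convexity and the choice of $K$ then give $\sum_a|\mu_a|^{K/2}\le2p$. So the set $B=\{a:|\mu_a|\le\sigma\}$ satisfies
\[
\|\mu_B\|_K^K\le2p\,\sigma^{K/2},\qquad|B^c|\le2p\,\sigma^{-K/2}.
\]
By Lemma~\ref{lem:second},
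\[
\E\Big(\sum_{a\in B}U_a\Big)^2\le(2p)^2(\sigma+2\sigma^2)^K\le(2p)^2(3\sigma)^K=12^{-K}\tau^2 .
\]
Thus $|\sum_{a\in B}U_a|\le\tau$ except with probability $12^{-K}$. If $P_1=P_2$, then $B$ contains every pair, and the first claim follows.

Now suppose that $r\ge4p\,2^{-K}$ pairs have $|\mu_a|\ge\eta$. All of them lie in $B^c$. By Hoeffding's inequality, each has a sample average with $|\bar Y_a|\ge\eta/2$, except with probability $e^{-n\eta^2/8}$. By Markov's inequality, at least $r/2$ of them do so, except with probability $2e^{-n\eta^2/8}\le12^{-K}$.

Since $\eta/2\ge2\sigma\ge2\sqrt{K/n}$, Lemma~\ref{lem:kraw} shows that these pairs together contribute to $T$ at least
\[
\frac r2\Big(\frac\eta4\Big)^K\ge2p\Big(\frac\eta8\Big)^K=2^K\tau\ge4\tau .
\]
By the same lemma, the remaining pairs of $B^c$ contribute at least $-|B^c|(6\sigma)^K\ge-\tau$. Outside the two exceptional events, $T\ge4\tau-\tau-\tau>\tau$.
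\end{proof}

\subsubsection{Finishing up}

Take $\eta=\lambda\alpha\sqrt{\zeta/2}\le1$, with $\zeta=1$ for edits and $\zeta=s/(dp)$ for general changes. Let $K$ be the largest even integer not exceeding $\sigma^2n$, and declare a change when $T>\tau$. By Lemmas~\ref{lem:visible} and \ref{lem:test}, the risk is at most $3\cdot12^{-K}<1/2$ as soon as
\[
K\ge\max\Big\{2\kappa(p),\ \log_2\frac{8p}{\lambda^2\alpha^2s}\Big\}.
\]
We have $\sigma^{-2}=4(96/(\lambda\alpha))^4\zeta^{-2}$ and $\log(p/s)\ge1$. The condition therefore holds once $n\ge C'\zeta^{-2}(\kappa(p)+\log(p/s))$, for some $C'=C'(\alpha,\beta,d)$. This gives both bounds.

The detector depends only on $p$, $n$ and $\eta$. Each $U_a$ can be computed in $O(n)$ operations by the recurrence \eqref{eq:rec} in the appendix. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:dich}}

Suppose first that the degrees in $\G$ are bounded. Then (ii) and (iii) are equivalent by \eqref{eq:decay}. For large $p$, Theorems~\ref{thm:lower} and \ref{thm:upper} give
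\[
c\,\kappa(p^{1/3})\le\nall(p,\lfloor\varepsilon p\rfloor)\le C_\varepsilon\,\kappa(p),
\]
and the other equivalences follow.

Suppose next that the degrees are unbounded, so that $\G$ contains every star. All correlations in a star are at least $q=\tanh^2\beta$. By \eqref{eq:jensen}, (iii) fails and $\kappa(p)=\Omega(\log p)$. Apply \eqref{eq:either} to the star on $m=\lfloor p^{1/3}\rfloor$ nodes. Either $n>\frac1{36}\log_2p$ or $2^{n/2}\ge mq^n/6$, and in both cases $\nall\ge n=\Omega(\log p)$. So all the conditions in the theorem fail together. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:degree}}

By Griffiths' inequalities, $\kappa$ is non-decreasing in $\beta$. In view of Theorem~1, it suffices to show that $\kappa$ is bounded when $\xi=0$, and that
\begin{equation}\label{eq:window}
\kappa(p)=\Theta\Big(1+\frac{\log p}{\log(1/\xi)}\Big)\qquad\text{for }0<\xi\le\tfrac12,
\end{equation}
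with constants depending only on $d$. For $0\le\xi\le1/2$ we have $z:=\tanh\beta\in[1/(d-1),3/4]$. So $b$ and the constants of Theorem~1 can be chosen uniformly over this range.

\subsubsection{The upper bound on $\kappa$}

The cavity inequality below is from \cite{CDKP21}, and its use with a small field to bound correlations follows \cite{Pei26}. We apply the field to a subset of the nodes, in order to bound each correlation according to its rank.

Let $G$ have degrees at most $d$. For a spanning subgraph $H$, let $\langle\cdot\rangle_H$ be expectation with weight $\beta$ on the edges of $H$ and an external field $h>0$ at every node. If $uv$ is an edge of $H$ and $H'=H-uv$, then
\begin{equation}\label{eq:edge}
\langle X_v\rangle_H=\frac{\langle X_v\rangle_{H'}+z\langle X_u\rangle_{H'}}{1+z\langle X_uX_v\rangle_{H'}} .
\end{equation}
Since $\langle X_uX_v\rangle_{H'}\ge\langle X_u\rangle_{H'}\langle X_v\rangle_{H'}$, the addition formula for $\tanh$ gives
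\[
\artanh\langle X_v\rangle_H\le\artanh\langle X_v\rangle_{H'}+\artanh\big(z\langle X_u\rangle_{H'}\big).
\]

Let $y<1$ be the maximum of $\langle X_v\rangle_H$ over all $H$ and all nodes $v$ of degree at most $d-1$ in $H$. Remove the edges at a maximising node one at a time. Each removal leaves the other endpoint with degree at most $d-1$, so
\[
h\ge\artanh y-(d-1)\artanh(zy)=\sum_{l\text{ odd}}\big(1-(d-1)z^l\big)\frac{y^l}l\ge-\xi y+\frac{y^3}{20}.
\]
The last step uses $(d-1)z^l\le(1+\xi)z^2\le27/32$ for $l\ge3$. Thus $y^3\le40h$ or $y^2\le40\xi$. By \eqref{eq:edge}, every node $i$ satisfies
\[
\langle X_i\rangle_G\le2y\le14\max\{h^{1/3},\sqrt\xi\}.
\]

Fix $i$, and list the correlations $\rho^G_{ij}$, $j\ne i$, in decreasing order as $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$. Let $M$ be the sum of the spins at the first $r$ of these nodes, and take $h=1/r$. Removing the field from all other nodes can only decrease the mean of $X_i$. With $\E$ denoting the zero-field expectation, this gives
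\[
\langle X_i\rangle_G\ge\frac{\E[X_i\sinh(hM)]}{\E\cosh(hM)}\ge\frac{h\,\E[X_iM]}{\cosh1}\ge\frac{\rho_{(r)}}{\cosh1}.
\]
The middle step holds because $|hM|\le1$ and every $\E[X_iM^l]$ is non-negative. Hence $\rho_{(r)}\le22\max\{r^{-1/3},\sqrt\xi\}$.

We also have $\rho_{(r)}\le e^{-b}$. So if $G$ has at most $p$ nodes and $k\ge6$,
\[
\sum_{j\ne i}(\rho^G_{ij})^k\le22^6e^{-b(k-6)}\sum_{r\ge1}r^{-2}+p\,(22\sqrt\xi)^k .
\]
The first term is at most $1/2$ once $k$ exceeds a constant depending on $d$. The second vanishes when $\xi=0$, so $\kappa$ is then bounded. If $0<\xi\le22^{-4}$, the second term is at most $p\,\xi^{k/4}$, which is at most $1/2$ for $k\ge4\log(2p)/\log(1/\xi)$. For larger $\xi$, the upper bound in \eqref{eq:window} follows from \eqref{eq:decay}.

\subsubsection{The lower bound on $\kappa$}

Let $\mathcal C_1$ be the largest component of bond percolation with parameter $(1+\xi)/(d-1)$ on a uniformly random $d$-regular graph with $m$ nodes. Nachmias and Peres \cite[Thm.~4]{NP10} prove that if $\xi\to0$ and $\xi m^{1/3}\to\infty$, then $|\mathcal C_1|/(\xi m)\to2d/(d-2)$ in probability. Consequently there is a $\xi_0=\xi_0(d)\in(0,1/2]$ such that
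\[
\P\{|\mathcal C_1|\ge2\xi m\}\ge\tfrac14\qquad\text{for all }0<\xi\le\xi_0\text{ and all even }m\ge\xi^{-4}.
\]
Otherwise a sequence of exceptions with $\xi\to0$ would contradict their theorem.

For such $\xi$ and $m$, some $d$-regular graph $G$ has $\E|\mathcal C_1|^2\ge\xi^2m^2$. By \eqref{eq:perc}, its average correlation is at least $\xi^2$. By \eqref{eq:jensen},
\[
\kappa(G)\ge\frac{\log(m/2)}{2\log(1/\xi)} .
\]
Taking $m\in\{p-1,p\}$ proves the lower bound in \eqref{eq:window} when $\xi\le\xi_0$ and $p\ge\xi^{-4}+1$. For smaller $p$ the bound $\kappa\ge1$ suffices. For every $\xi>\xi_0$, monotonicity in $\beta$ gives $\kappa(p)=\Omega(\log p)$, with a constant depending only on $d$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:classes}}

\emph{(a)} Let $\beta\le\beta_c(D)$. By Griffiths' inequalities, the correlations in a finite subgraph of $\Z^D$ are at most those of the free infinite-volume state at $\beta_c(D)$. At distance $r$, the latter are $O(r^{-1/4})$ for $D=2$ and $O(r^{2-D})$ for $D\ge3$; see \cite{Wu66,FSS76} and the account in \cite{Dum17}. So $\chi_{4D+1}$ is bounded on $\G$, and $\G$ is disordered by \eqref{eq:decay}.

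Let $\beta>\beta_c(D)$. There are then a constant $q>0$ and, for all large $N$, subgraphs $\Lambda_N$ of $\Z^D$ with $\Theta(N^2)$ nodes, in which a fraction at least $q$ of the nodes $x$ satisfy $\rho^{\Lambda_N}_{0x}\ge q$.

For $D\ge3$ this is Bodineau's slab theorem \cite{Bod05}; see also \cite[Thm.~1.1]{Sev23}. It states that, for some fixed $L$, the free random-cluster measure on $[-L,L]^{D-2}\times[-N,N]^2$ connects $0$ to $x$ with probability bounded below uniformly in $N$ and $x$.

For $D=2$ it is a standard consequence of duality, with $\Lambda_N=[-N,N]^2$ and $x\in[-N/2,N/2]^2$. The dual model is subcritical, so dual connection probabilities decay exponentially \cite{ABF87}. For a large fixed $R$, the probability that a dual path separates the boxes of radius $R$ about $0$ and $x$ is therefore at most $1/2$. By the FKG inequality, requiring all edges in these two boxes to be open costs only a constant factor.

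Since $\rho_{xy}\ge\rho_{0x}\rho_{0y}$, the average correlation in $\Lambda_N$ is at least $q^4$. By \eqref{eq:jensen}, $\G$ is ordered.

\medskip
\noindent\emph{(b)} If $\mathcal M$ contains every planar graph, then $\G$ contains every finite subgraph of $\Z^2$, and part (a) applies.

Otherwise $\mathcal M$ has bounded treewidth \cite{RS86}. Graphs of bounded treewidth and bounded degree have bounded tree-partition width \cite{DO95}. That is, there is a constant $w$ such that the nodes of each $G\in\G$ can be split into parts of size at most $w$ whose adjacency graph is a forest. This forest has degrees at most $wd$.

Nodes in different trees of the forest are independent. If the parts containing $i$ and $j$ are at distance $l$ in the forest, the path between them gives $l$ disjoint edge cuts of $G$ that separate $i$ from $j$. Each cut has at most $wd$ edges, so \eqref{eq:perc} gives
\[
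\rho^G_{ij}\le\big(1-e^{-2\beta wd}\big)^l .
\]
For each $i$, at most $w(wd)^l$ nodes $j$ lie at forest distance $l$. Hence $\chi_k$ is bounded on $\G$ for any $k$ with $wd\,(1-e^{-2\beta wd})^k<1$, and $\G$ is disordered by \eqref{eq:decay}. \hfill$\Box$

\section{Discussion}\label{sec:disc}

For the order of growth in $p$, structure learning does not distinguish between admissible classes of bounded degree. Change detection does, and the distinction is made by the ferromagnet on the class, even when the weights being tested have mixed signs. The following questions are not settled here.

\begin{enumerate}
\item \emph{Drifting weights.} When the common edges may also change weight, our bounds are tight for changes of linear size in disordered classes, for $s\le p^{1-\Omega(1)}$, and in ordered classes. We do not know whether $\nall=O(\log(p/s))$ in disordered classes for the remaining $s$. The null hypothesis of \cite{GNS17} also allows different weights on the same network. Our lower bounds apply to that larger null, but our upper bounds do not.
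\item \emph{Irregular classes.} Theorem~1 leaves a gap when $\kappa(p)$ is much larger than $\kappa(p^{1/3})$. We also do not know which classes pass from disordered to ordered at a single temperature, as those of Theorems~\ref{thm:degree} and \ref{thm:classes}(a) do.
\item \emph{Other parameters and models.} We have not optimised the dependence on $\alpha,\beta,d$, and the constants are far too large for practical use. The proofs rely on the absence of an external field, and do not cover Gaussian models.
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem:kraw}}

Since $K$ is even, we may assume that $u:=\sum_ty_t\ge0$. Let $N\le n$ be the number of non-zero entries of $y$. The generating function
\[
f(x)=\sum_k\mathsf e_k(y)x^k=(1+x)^{(N+u)/2}(1-x)^{(N-u)/2}
\]
satisfies $(1-x^2)f'=(u-Nx)f$. Put $Q_k=k!\,\mathsf e_k(y)$. Comparing coefficients gives the Krawtchouk recurrence
\begin{equation}\label{eq:rec}
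Q_0=1,\qquad Q_1=u,\qquad Q_{k+1}=uQ_k-k(N-k+1)Q_{k-1}.
\end{equation}
Let $w=\sqrt{Kn}$, so that $|k(N-k+1)|\le w^2$ for $1\le k<K$. We have
\[
U=\frac{Q_K}{n(n-1)\cdots(n-K+1)},
\]
and the denominator lies between $(n/2)^K$ and $n^K$.

\begin{enumerate}
\item[a)] Suppose that $u\ge2w$, that is, $|\bar y|\ge2\sqrt{K/n}$. We claim that $Q_k\ge(u/2)Q_{k-1}>0$ for $1\le k\le K$. This holds for $k=1$. If it holds for some $k<K$, then
\[
Q_{k+1}\ge uQ_k-\frac{2w^2}uQ_k\ge\frac u2Q_k .
\]
Hence $Q_K\ge(u/2)^K$, and $U\ge(|\bar y|/2)^K\ge0$.
\item[b)] Suppose that $u<2w$. Then $|Q_k|\le(3w)^k$ for $k\le K$ by induction, since $2w(3w)^k+w^2(3w)^{k-1}\le(3w)^{k+1}$. Hence $|U|\le(6w/n)^K=(6\sqrt{K/n})^K$. \hfill$\Box$
\end{enumerate}

\end{document}
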